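# How many clusters can iterative cluster-based Sliced Inverse Regression use?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative form of cluster-based Sliced Inverse Regression (SIR) applies $c$-means to the current estimated index, runs SIR in each cluster, pools the directions and repeats. We study a trimmed version of it in a single index model with fixed slices, smooth slice probabilities with nonzero derivative, and a smooth compactly supported design. No linearity condition is assumed. If the iteration starts near the true direction, $c\to\infty$ and $c=o((n/\log n)^{1/3})$, its error is an explicit bias $c^{-4}\Delta$ plus an asymptotically normal term of order $n^{-1/2}$. When $\Delta\neq0$, the root $n$ rate thus requires at least of order $n^{1/8}$ clusters. The upper limit is also real. We find an explicit $c^*\asymp(n/\log n)^{1/3}$ at which one step started from the true direction loses the root $n$ rate, and we give its exact error exponent from there up to $c=O(n^{1/3})$. For $n^{1/3}\ll c=O(n^{1/2})$, a step leaves a nearby wrong direction asymptotically unchanged. Finally, for every fixed $c\ge2$, the untrimmed population iteration is repelled from the true direction in some Gaussian probit model.

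*Keywords:* Sliced Inverse Regression; $k$-means; Linearity condition; Lower bound; Phase transition

## 1. Introduction

A single index model relates a response $y$ to a predictor $\mathbf x\in\mathbb R^p$, $p\ge2$, by
$$y=f(\mathbf x'\beta,\varepsilon),\tag{1}$$
where $f$ is unknown, $\|\beta\|=1$ and $\varepsilon$ is independent of $\mathbf x$. SIR (Li, 1991) estimates the direction of $\beta$ from the means of $\mathbf x$ within slices of $y$. It relies on the linearity condition, namely that $\mathbb E(\mathbf x|\mathbf x'\beta)$ is affine in $\mathbf x'\beta$.

Kuentz and Saracco (2010), following Li, Cook, and Nachtsheim (2004), split the predictors into $c$ clusters and pool the SIR directions of the clusters. They prove root $n$ consistency and asymptotic normality for a fixed partition, assuming that the linearity condition holds exactly in each cluster. Their Section 4.4 proposes to recluster along the estimated index and iterate, until two successive indices have correlation 0.9. This improves their simulation results, but no theorem covers it.

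Other iterative methods reach the root $n$ rate without linearity by smoothing along a current index. See Hristache, Juditsky, and Spokoiny (2001), Xia, Tong, Li, and Zhu (2002), Wang and Xia (2008) and Ma and Zhu (2012). Closer to cluster-based SIR, Wang, Yin, Li, and Tang (2020) aggregate SIR over neighbourhoods. Luo and Guo (2023) obtain the root $n$ rate for a fixed number of mixture components that each satisfy the linearity condition. We know of no analysis of the reclustering iteration itself.

In this paper we show that a trimmed iteration removes the linearity condition from the limit theorem of Kuentz and Saracco, and we locate the limits of this improvement. For fixed $p$, near $\beta$, and under assumptions (A1)–(A3) below, the picture is as follows.

| Number of clusters | Behaviour | Theorem |
|---|---|---|
| $1\ll c\ll n^{1/8}$ | the iterates have error of order $c^{-4}$ if $\Delta\ne0$ | 2 |
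| $n^{1/8}\ll c\ll c^*$ | the iterates are root $n$ consistent and asymptotically normal | 2 |
| $(c^*/c)^3\to\rho\in(1,\infty)$ | one step from $\beta$ has the same normal limit | 3 |
| $(c^*/c)^3\to\rho\in[0,1]$, $c=O(n^{1/3})$ | one step from $\beta$ has error $n^{-1/3-\rho/6+o_p(1)}$ | 3 |
| $n^{1/3}\ll c=O(n^{1/2})$ | one step moves a wrong direction by $o_p(1)$ | 4 |

The bias $c^{-4}$ is a product of two smoothing errors, a mechanism familiar from Robinson (1988) and Ma and Zhu (2012). The threshold $c^*$ has another cause. At that scale the signal-to-noise ratio of every cluster still diverges. But a few clusters return directions with a tiny component along $\beta$, and these dominate the pooled estimate.

Section 2 describes the population and sample versions and states the results. Section 3 concludes. The proofs of the asymptotic results are in the Appendix.

## 2. The iteration for the single index model

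Write $\Pi=I_p-\beta\beta'$. The error of a direction $v$ is measured by $\theta(v)=\Pi v/\beta'v$, whose norm is the tangent of the angle between $v$ and $\beta$. Primes denote transposes and dots denote derivatives.

### 2.1. Population version

Given a unit vector $b$, partition the law of $\mathbf x'b$ by optimal $c$-means. Let $v_1,\dots,v_c$ be the SIR directions of the clusters, with Euclidean norm one as in Section 3 of Kuentz and Saracco (2010). The next direction $T(b)$ is the leading eigenvector of $\sum_jv_jv_j'$.

**Lemma 1.** *For unit vectors $v_j$, put $d=c^{-1}\sum_j(\beta'v_j)\Pi v_j$ and $Q=c^{-1}\sum_j\Pi v_jv_j'\Pi$. If $\operatorname{tr}Q\le1/4$, the leading eigenvector $v$ of $\sum_jv_jv_j'$ satisfies $\|\theta(v)-d\|\le4\|d\|\operatorname{tr}Q$.*

**Proof.** The leading eigenvalue $\lambda$ of $c^{-1}\sum_jv_jv_j'$ lies in $[1-\operatorname{tr}Q,1]$. So the spectrum of $\lambda I-Q$ lies in $[1-2\operatorname{tr}Q,1]$. Projecting the eigenvector equation by $\Pi$ gives $\theta(v)=(\lambda I-Q)^{-1}d$. □

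With a fixed $c$, iterating can be harmful in a model for which ordinary SIR is consistent. Call $\beta$ *repelling* if, near $\beta$, the map $T$ multiplies the angle to $\beta$ by at least a constant greater than one.

**Theorem 1.** *Let $\mathbf x\sim\mathcal N(0,I_p)$ and $y=\operatorname{sign}(\mathbf x'\beta+\tau\varepsilon)$ with $\varepsilon\sim\mathcal N(0,1)$.*

*(i) For every $c\ge2$, $\beta$ is repelling for all small enough $\tau>0$.*

*(ii) Let $c=2$ and start from a direction neither parallel nor orthogonal to $\beta$. If $0\le\tau\le1/3$, the iterates do not converge to the direction of $\beta$. If $\tau=0$, successive indices always have absolute correlation below $0.87$, so the stopping rule is never met.*

**Proof.** Write $\beta=b\cos\alpha+e\sin\alpha$ with $e\perp b$ a unit vector, and put $u=\mathbf x'b$, $w=\mathbf x'e$. For a binary response, SIR gives the direction of the least squares slope. In each cluster this slope lies in the span of $b$ and $e$, and $u$ and $w$ are independent.

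(i) Let $F(u)=2\Phi(u/\tau)-1$, and let $I_j$ be the $c$-means intervals of $\mathcal N(0,1)$. By Stein's identity, the slope on $w$ in cluster $j$ is $\sin\alpha\,\mathbb E(\dot F(\mathbf x'\beta)|I_j)$. So the angle from $b$ to $v_j$ is $k_j\alpha+o(\alpha)$, where
$$k_j=\frac{\mathbb E(\dot F(u)|I_j)\,\mathbb V(u|I_j)}{\operatorname{Cov}(u,F(u)|I_j)}>0 .$$
By Lemma 1, the new angle to $\beta$ is $|1-c^{-1}\sum_jk_j|\alpha+o(\alpha)$.

Up to reflection, one interval is $I_j=[u_0,\infty)$ with $u_0\ge0$. The denominator of $k_j$ equals $\int_{I_j}\dot F(s)K(s)\,ds$, where $K(s)=\operatorname{Cov}(u,\mathbb I_{[u>s]}|I_j)$ is bounded, continuous and zero at $u_0$. As $\tau\to0$, the normalized measure $\dot F(s)ds$ on $I_j$ concentrates at $u_0$, where the density of $u$ is positive. Hence $k_j\to\infty$.

(ii) The clusters are $\{u>0\}$ and $\{u<0\}$, and by symmetry they give the same direction. Put $r=(1+\tau^2)^{-1/2}$. Given $u>0$, the variable $u$ has mean $\sqrt{2/\pi}$ and variance $1-2/\pi$, and
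$$\mathbb Ey=\tfrac2\pi\arcsin(r\cos\alpha),\quad \mathbb E\,uy=\sqrt{2/\pi}\,r\cos\alpha,\quad \mathbb E\,wy=\sqrt{2/\pi}\,r\sin\alpha .$$
The angle $\gamma$ from $b$ to $T(b)$ therefore satisfies
$$\cot\gamma=\frac{\pi r\cos\alpha-2\arcsin(r\cos\alpha)}{(\pi-2)\,r\sin\alpha}.$$
Since $x<\arcsin x<\pi x/2$ on $(0,1)$, we have $\alpha<\gamma<\pi/2$ whenever $0<\alpha<\pi/2$. The new angle to $\beta$, which is $\gamma-\alpha$, thus stays in $(0,\pi/2)$.

For $0<\tau\le1/3$ we have $r^{-1}\arcsin r>1.31>(\pi+2)/4$. This gives $\lim_{\alpha\to0}\gamma/\alpha>2$. Small angles therefore increase, and the angles cannot tend to zero.

For $\tau=0$ the numerator is $2\alpha-\pi(1-\cos\alpha)$, which is at most $2\sin\alpha$ by comparison of derivatives. So $\cot\gamma\le2/(\pi-2)$ and $\cos\gamma<0.87$. □

### 2.2. Sample version

Fix slices $s_1,\dots,s_H$ of the range of $y$, with $H\ge2$, and the window $W=[-1,1]$. Let $\mathcal B_n$ be a fixed $n^{-1}$-net of the unit sphere with $O(n^p)$ points. Given a unit vector $b$, define $\widehat T(b)$ as follows.

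*Step 1.* Round $b$ to a nearest point of $\mathcal B_n$ and keep the observations with $\mathbf x_i'b\in W$.

*Step 2.* Partition these values $\mathbf x_i'b$ by globally optimal $c$-means, breaking ties without using the responses.

*Step 3.* Compute the unit SIR direction $\hat v_j$ of each cluster.

*Step 4.* Return the leading unit eigenvector of $\sum_j\hat v_j\hat v_j'$.

In the statements, the sign is chosen so that $\beta'\widehat T(b)\ge0$. The iterates $\hat b^{(k+1)}=\widehat T(\hat b^{(k)})$ all use the same sample. Trimming and rounding are our additions. The first removes the sparse tails of the index, and the second permits union bounds over $b$.

### 2.3. Asymptotic theory

Let $q(u)\in\mathbb R^H$ have entries $P(f(u,\varepsilon)\in s_l)$. We make three assumptions.

(A1) The $n$ observations are independent draws from model (1), and $p$ is fixed.

(A2) $\mathbf x$ has a compactly supported $C^2$ density, and the density $g$ of $\mathbf x'\beta$ is positive on $W$.

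(A3) On a neighbourhood of $W$, $q$ is $C^2$, its entries are positive, and $\dot q\neq0$.

Define the following functions of $u\in W$:
$$D=\operatorname{diag}(q),\quad \iota=\dot q'D^{-1}\dot q,\quad a=D^{-1}\dot q/\iota,\quad \mu=\mathbb E(\Pi\mathbf x|\mathbf x'\beta=u),\quad V=\mathbb V(\Pi\mathbf x|\mathbf x'\beta=u).$$
Thus $\iota$ is the Fisher information of the sliced response about the index. Matrices such as $V$ are inverted on $\beta^\perp$. Put $Z=\int_Wg^{1/3}$ and
$$\Delta=\frac{Z^3}{720}\int_W\frac{\ddot q'a}{g}\,V^{-1}\ddot\mu\,du,\qquad \Gamma=\frac1{Z^2}\int_W\frac{V^{-1}}{\iota\,g^{1/3}}\,du .$$

**Theorem 2.** *Under (A1)–(A3) there is $r_0>0$ with the following property. Let $c\to\infty$ and $c^3\log n/n\to0$. Let $\hat b^{(0)}$ be any unit vector, possibly depending on the data, with $P(\|\hat b^{(0)}-\beta\|\le r_0)\to1$. Then, uniformly in $k\ge3\log n$,*
$$\hat b^{(k)}-\beta=c^{-4}\Delta+n^{-1/2}U_n+o_p(c^{-4}+n^{-1/2}),\qquad U_n\longrightarrow_d\mathcal N(0,\Gamma).$$
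*In particular, if $\Delta\ne0$, these iterates are root $n$ consistent if and only if $n^{1/8}=O(c)$.*

**Comment on $\Delta$.** The linearity condition gives $\ddot\mu=0$ and so $\Delta=0$. Smoothness alone does not. Take $p=2$, $\beta=(1,0)'$ and $x_2=x_1^2+e$, where $x_1$ and $e$ are independent with smooth densities satisfying (A2). Take two slices with $q_1(u)=1/(1+\exp(2-u))$. Then $V$ is constant, $\ddot\mu=(0,2)'$ and $\ddot q'a=\ddot q_1/\dot q_1>0$ on $W$. Hence $\Delta\neq0$.

### 2.4. Largest number of clusters

Let $\chi=1$ if $H=2$ and $\chi=2$ if $H\ge3$. Define
$$c^*=Z\left(\frac{n\,\min_W\iota}{4\chi\log n}\right)^{1/3}.$$
Just above $c^*$, a step destroys root $n$ accuracy even when it is given the true direction.

**Theorem 3.** *Assume (A1)–(A3), $c=O(n^{1/3})$ and $(c^*/c)^3\to\rho\in[0,\infty)$.*

*(i) If $\rho>1$, then $\sqrt n(\widehat T(\beta)-\beta)\to_d\mathcal N(0,\Gamma)$.*

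*(ii) If $\rho\le1$, then $\|\widehat T(\beta)-\beta\|=n^{-1/3-\rho/6+o_p(1)}$.*

This holds for every model satisfying the assumptions, including those with the linearity condition. The factor $\chi$ reflects two ways in which a cluster can fail. With two slices, the noise must cancel the signal. With more slices, it is cheaper for the noise to halve the signal and create a competing direction.

Kuentz and Saracco suggest capping the number of clusters at order $n^{1/2}$. In the rest of this range, each cluster tends to return the direction along which it was cut.

**Theorem 4.** *Assume (A1)–(A3), $c^3/n\to\infty$ and $c=O(n^{1/2})$. For $r_0$ small enough and every $r_1\in(0,r_0)$,*
$$\sup_{r_1\le\|b-\beta\|\le r_0}\|\widehat T(b)-b\|=O_p\big((n/c^3)^{1/4}\big).$$

From a fixed start in the interior of this annulus, the stopping rule is therefore met after one step with probability tending to one. Even $o((c^3/n)^{1/4})$ steps leave the initial error asymptotically unchanged.

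## 3. Concluding remarks

Under (A1)–(A3), local reclustering along the index replaces the linearity condition when $n^{1/8}\ll c\ll(n/\log n)^{1/3}$. Theorems 1 and 4 also show that agreement of successive iterates is an unreliable stopping rule. It may never occur, or it may occur at once at a wrong direction.

Our results concern one index and fixed $p$, and Theorem 2 needs a start in a fixed neighbourhood of $\beta$. The exact constant in $c^*$ is proved for one step from $\beta$. We have not determined the long-run law of the iterates when $c$ is of order $c^*$ or larger.

## Appendix. Proofs of Theorems 2–4

### A.1. Preliminaries

Throughout, $c\to\infty$ and $c=O(n^{1/2})$. For $b\in\mathcal B_n$ put
$$h=1/c,\quad m=n/c,\quad\eta=\sqrt{\log n/m},\quad\delta=\eta/h,\quad\omega=h+\eta,\quad t=\|b-\beta\|,\quad s=h+t .$$
We consider only $t\le2r_0$. Constants do not depend on $r_0$ once it is small. The concentration bounds below fail with probability $O(n^{-A})$, where $A$ can be made arbitrarily large by enlarging constants. They therefore hold simultaneously for all $b$ and all clusters.

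Use the coordinates $u=\mathbf x'b$ and $w=\Pi\mathbf x$, so that
$$\mathbf x'\beta=u/\beta'b-\theta(b)'w.\tag{2}$$
By (A2), the density of $(u,w)$ is $C^2$ jointly in $(b,u,w)$. So are, for $u\in W$, the density $g_b$ of $u$ and the conditional mean $\mu_b$ and covariance $V_b$ of $w$. Both $g_b$ and $V_b$ are bounded away from zero. Put $Z_b=\int_Wg_b^{1/3}$.

The clusters are the Voronoi intervals $I_j\subset W$ of the optimal centres. Let $u_j$, $h_j$ and $n_j$ be their midpoints, lengths and sizes. Within cluster $j$, let $\sigma_j^2$ be the empirical variance of $u$. Let $\kappa_j$ be the least squares slope of $w$ on $u$, with residuals $\tilde w_i$ and residual covariance $S_j$. The functions $q,D,a,\iota,\mu,V$ and their derivatives are evaluated at the midpoint unless stated otherwise.

**Lemma 2.** *With probability tending to one, uniformly in $b$ and $j$:*

*(a) $h_j=Z_b\,g_b(u_j)^{-1/3}h\,(1+O(\omega^{1/3}))$ and $n_j=n\,g_b(u_j)h_j(1+O(\omega))$.*

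*(b) $\sigma_j^2=h_j^2(1+O(\omega))/12$, $\kappa_j=O(1+\delta)$ and $S_j=V_b(u_j)+O(\omega)$.*

*(c) The least squares slopes of $q(\mathbf x'\beta)$ on the orthogonal regressors $u$ and $\tilde w$ are*
$$\gamma_j^0=\dot q+O(s(1+\delta)),\qquad G_j^0=-\theta(b)\dot q'+R_j,\qquad R_j=O(s^2).$$

*(d) If $t\le h$, then $R_j=h_j^4V^{-1}\ddot\mu\,\ddot q'/720+o(h^4)+O(ht+h^2\eta)$.*

The $g^{-1/3}$ law in (a) is classical; see Wong (1984). We need it with a rate and uniformly in $b$.

**Proof.** For an interval $I\subset W$ with midpoint $u_I$, put $\varrho(x)=q(x)-q(u_I)-\dot q(u_I)(x-u_I)$ and $\eta_I=(\log n/(n|I|))^{1/2}$. Bernstein's inequality gives the following bounds for all intervals with endpoints in $n^{-1}\mathbb Z$.

- $I$ contains $O(n|I|+\log n)$ observations.
- If $|I|\ge h/\log n$, it contains $nP(u\in I)(1+O(\eta_I))$ observations.
- For such $I$, the averages over $I$ of the bounded functions $(u-u_I)/|I|$, $w$, $\varrho(u)/|I|^2$, $\varrho(\mathbf x'\beta)/(|I|+t)^2$ and of their pairwise products are within $O(\eta_I)$ of their conditional expectations.

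Rounding the endpoints changes $O(\log n)$ observations and changes these functions by $O(1/(n|I|))$. So the bounds hold for all intervals.

(a) Let the cost be the within-cluster sum of squares divided by $n$. Bisecting an interval of length $L\ge h$ lowers the cost by at least a constant times $L^3$, because each quarter holds of order $nL$ points. Merging two adjacent clusters raises it by at most $n^{-1}\min(n_j,n_{j+1})(h_j+h_{j+1})^2$.

Some adjacent pair has total length at most $6h$. Merge it and bisect the longest interval. Optimality gives $\max_jh_j=O(h)$. The same exchange with an arbitrary pair gives $h^3=O(n_jh^2/n)$. Hence $n_j\asymp m$ and $h_j\asymp h$ for all $j$, and the formula for $n_j$ follows.

An interval of length of order $h$ has centroid $u_I+O(h\omega)$ and cost $g_b(u_I)|I|^3(1+O(\omega))/12$. Each interior boundary is halfway between two centroids. So $\ell_j=g_b(u_j)^{1/3}h_j$ satisfies $\ell_{j+1}/\ell_j=1+O(\omega)$.

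Take two blocks of $N=\lfloor\omega^{-1/3}\rfloor$ consecutive clusters, containing the largest and the smallest $\ell_j$ respectively. If they overlap, $\ell_{\max}/\ell_{\min}=1+O(N\omega)$. Otherwise, recut the first into $N+1$ equal intervals and the second into $N-1$. The cost changes by
$$(\ell_{\min}^3-\ell_{\max}^3)/6+O\big(h^3(N^{-1}+N^2\omega)\big),$$
which must be nonnegative. In both cases $\ell_{\max}/\ell_{\min}=1+O(\omega^{1/3})$. Since $\sum_j\ell_j=Z_b+O(h)$, (a) follows.

(b) This follows from the moment bounds and $\operatorname{Cov}(u,w|I_j)=O(h^2)$.

(c) On the cluster, $\varrho(\mathbf x'\beta)$ is $O(s^2)$ and its derivative in $u$ at fixed $w$ is $O(s)$. Its conditional expectation given $u$ thus has derivative $O(s)$. Its empirical covariance with $u$ is therefore $O(h^2s+hs^2\eta)$, and its slope $R_j$ on $\tilde w$ is $O(s^2)$. The affine part of $q$ is handled by (2) and (b).

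(d) Replacing $\varrho(\mathbf x'\beta)$ by $\varrho(u)$ costs $O(ht)$. Replacing empirical by population covariances costs $O(h^2\eta)$. Then $S_jR_j$ becomes the covariance of the residuals of $\mu_b(u)$ and $\varrho(u)$ after linear regression on $u$. Expand both functions to second order. The law of $(u-u_j)/h_j$ tends to that of a uniform variable $U$ on $[-\frac12,\frac12]$, and $\mathbb V(U^2/2)=1/720$. □

For $t\le h$ and continuous $F$, part (a) gives
$$c^{-1}\textstyle\sum_jF(u_j)\to Z^{-1}\int_WFg^{1/3},\qquad cn_j/n=Zg(u_j)^{2/3}+O(\omega^{1/3}).\tag{3}$$

From now on we condition on predictors satisfying the bounds above. Let $\mathbf y_i\in\{0,1\}^H$ indicate the slice of $y_i$, and put $e_i=\mathbf y_i-q(\mathbf x_i'\beta)$. The slopes of $\mathbf y$ on $u$ and $\tilde w$ in cluster $j$ are $\gamma_j=\gamma_j^0+\xi_j/h$ and $G_j=G_j^0+\zeta_j$, where
$$\xi_j=\frac{h}{n_j\sigma_j^2}\sum_i(\mathbf x_i'b-\bar u)e_i,\qquad\zeta_j=\frac1{n_j}S_j^{-1}\sum_i\tilde w_ie_i' .$$
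Here the sums and the mean $\bar u$ run over the cluster. The summands are independent, centred and $O(1/m)$. By Hoeffding's inequality, $\xi_j$, $\zeta_j$ and the cluster mean of the $e_i$ are $O(\eta)$. In particular, the diagonal matrix of slice frequencies is $\widehat D_j=D+O(s+\eta)$.

The SIR matrix of a cluster is $\widehat{\operatorname{Cov}}(\mathbf x,\mathbf y)\widehat D_j^{-1}\widehat{\operatorname{Cov}}(\mathbf y,\mathbf x)$. Hence
$$\hat v_j\propto\{(\gamma_j-G_j'\kappa_j)'\hat a_j\}\,b+G_j\hat a_j,\tag{4}$$
where $\hat a_j$ is the leading eigenvector of
$$K_j=\widehat D_j^{-1}(\sigma_j^2\gamma_j\gamma_j'+G_j'S_jG_j).$$

We use the following theorem of Zaitsev (1987), in its coupling form. Let $X$ be a sum of independent centred vectors in $\mathbb R^d$, each of norm at most $B$. For every $x>0$ there is, on an extended probability space, a centred Gaussian $X^*$ with the covariance of $X$ such that $P(\|X-X^*\|>x)\le C_d\exp(-x/(C_dB))$.

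**Lemma 3.** *For each $b$ with $t\le h$ there are mutually independent centred Gaussian variables $\xi_j^*,\zeta_j^*$, $j\le c$, with covariances $h^2\Omega/(n_j\sigma_j^2)$ and $S_j^{-1}\otimes\Omega/n_j$, where $\Omega=D-qq'$, such that with probability $1-O(n^{-A})$,*
$$(\xi_j,\zeta_j)=(\xi_j^*,\zeta_j^*)+O(\eta\omega).$$

**Proof.** Couple each cluster separately, with $x$ a large multiple of $\log n/m=\eta^2$. We have $\mathbb V(e_i)=\Omega+O(h)$, and the regressors are orthogonal. So the covariance of $(\xi_j,\zeta_j)$ differs from the stated one by $O(h/m)$. The matrix $\Omega$ is uniformly positive definite on the zero-sum vectors, among which the $e_i$ lie. A linear map $I+O(h)$ therefore corrects the covariance, at a cost $O(h\eta)$. □

### A.2. Proof of Theorem 2

Here $\delta\to0$, so $\eta=o(h)$. Put $\epsilon_n=h^4+n^{-1/2}$. Considering separately $c\le\log^2n$ and $c>\log^2n$ shows that
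$$h^{1/3}\sqrt{\log n/n}=o(\epsilon_n),\quad\text{and hence}\quad h\eta=o(\epsilon_n).\tag{5}$$

*Step 1: Contraction.* We have $\gamma_j=\dot q+O(s+\delta)$ and $G_j=-\theta(b)\dot q'+O(s^2+\eta)$. Since $\sigma_j^2+\theta(b)'S_j\theta(b)\asymp s^2$, the matrix $K_j$ is a positive multiple of $D^{-1}\dot q\dot q'+O(s+\delta)$.

The matrix $D^{-1}\dot q\dot q'$ has the simple leading eigenvalue $\iota$, with eigenvector $a$, and $\dot q'a=1$. Normalize $\hat a_j$ by $(\beta'b)(\gamma_j-G_j'\kappa_j)'\hat a_j=1$. Then $\hat a_j=a+O(s+\delta)$, and (4) gives
$$\theta(\hat v_j)=\theta(b)+G_j\hat a_j=(1-\dot q'\hat a_j)\theta(b)+(R_j+\zeta_j)\hat a_j.\tag{6}$$
This is $O(t^2+\delta t+h^2+\eta)$. By Lemma 1, for $r_0$ small and $n$ large, one step followed by rounding takes $t$ to at most $t/2+C(h^2+\eta)$. After $\lceil\log_2n\rceil$ steps, and from then on, $t=O(h^2+\eta)=o(h)$. We now consider only such $b$.

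*Step 2: Bias.* The first term on the right of (6) is $O((h+\delta)t)$. By Lemma 2(a), Lemma 2(d), (3) and (5),
$$c^{-1}\textstyle\sum_jR_j\hat a_j=h^4\Delta+O(ht)+o(\epsilon_n).$$

*Step 3: Nonlinear part of the noise.* For $(X,Y)$ near zero, let $\Psi_j(X,Y)$ be the leading eigenvector of
$$D^{-1}\{(\sigma_j/h)^2(\dot q+X)(\dot q+X)'+Y'S_jY\},$$
normalized by $(\dot q+X)'\Psi_j=1$. It is uniformly Lipschitz, even in $Y$, and equal to $a$ at zero. Comparing this matrix with $K_j/h^2$ gives $\hat a_j=\Psi_j(\xi_j^*/h,\zeta_j^*/h)+O(h+t/h)$. Therefore
$$\zeta_j\hat a_j=\zeta_ja+F_j+O(h\eta+\delta t),\qquad F_j=\zeta_j^*\{\Psi_j(\xi_j^*/h,\zeta_j^*/h)-a\}.$$
We set $F_j=0$ on the negligible event $\|(\xi_j^*,\zeta_j^*)\|>C\eta$.

The $F_j$ are independent, and they are centred because they are odd in $\zeta_j^*$. (Fan, Wang, Wang, and Zhu (2019) use a similar symmetry for averaged projectors.) Since $\|F_j\|\le C\|(\xi_j^*,\zeta_j^*)\|^2/h$, they are subexponential with scale $O(1/(mh))$. Bernstein's inequality gives
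$$c^{-1}\sum_jF_j=O\left(\frac1{mh}\Big\{\sqrt{\frac{\log n}c}+\frac{\log n}c\Big\}\right)=O(\delta n^{-1/2}+\eta^2)=o(\epsilon_n).$$

*Step 4: Linear part of the noise.* Write $c^{-1}\sum_j\zeta_ja(u_j)=n^{-1}\sum_i\psi_{b,i}e_i$. Here $\psi_{b,i}=n(cn_j)^{-1}S_j^{-1}\tilde w_ia(u_j)'$ in cluster $j$, and $\psi_{b,i}=0$ for discarded observations. With all functions evaluated at $\mathbf x'\beta$, define
$$\psi(\mathbf x)=\mathbb I_{[\mathbf x'\beta\in W]}\,Z^{-1}g^{-2/3}V^{-1}(\Pi\mathbf x-\mu)a',\qquad U_n=n^{-1/2}\textstyle\sum_i\psi(\mathbf x_i)e_i .$$
By Lemma 2 and (3), $\psi_{b,i}-\psi(\mathbf x_i)=O(h^{1/3})$, unless $\mathbf x_i'\beta$ is within $O(h)$ of $\pm1$. With probability tending to one there are $O(nh)$ such observations, and for them the difference is $O(1)$. By Hoeffding's inequality and (5),
$$c^{-1}\textstyle\sum_j\zeta_ja(u_j)=n^{-1/2}U_n+o(\epsilon_n)$$
uniformly in $b$. Unconditionally, $U_n$ is a normalized sum of i.i.d. bounded centred vectors. Their covariance is $\Gamma$, because $a'\Omega a=1/\iota$.

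*Step 5: Pooling.* Lemma 1 allows us to average the $\theta(\hat v_j)$, with error $O((h^2+\eta)^3)=o(\epsilon_n)$. So, uniformly in $b$,
$$\theta(\widehat T(b))=h^4\Delta+n^{-1/2}U_n+O((h+\delta)t)+o(\epsilon_n).$$
After $\lceil\log_2n\rceil$ further steps, $t=O_p(\epsilon_n)$ uniformly over all later steps. One more step gives the expansion. Finally, $2\lceil\log_2n\rceil+1\le3\log n$ for large $n$. □

### A.3. Proof of Theorem 3

Now $b$ is the rounding of $\beta$, so $t\le1/n$. Each of $h$, $\eta$ and $m^{-1/2}$ equals $n^{-1/3}$ up to powers of $\log n$. The notation $\tilde O$ hides such powers.

*Step 1: Reduction to a Gaussian matrix.* Let $\nu=(\nu_1,\nu_\perp)\in\mathbb R\times\beta^\perp$ be the leading left singular vector of
$$Y=\sqrt{n_j}\begin{pmatrix}\sigma_j\gamma_j'\\S_j^{1/2}G_j\end{pmatrix}\widehat D_j^{-1/2}.$$
Then $\nu\propto(\sigma_j\gamma_j'\hat a_j,S_j^{1/2}G_j\hat a_j)$. Replacing $b$ by $\beta$ in (4) changes $\hat v_j$ by $O(1/n)$, which we ignore. Thus
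$$\hat v_j\propto A_j\beta+\Lambda_j\nu_\perp,\qquad A_j=\nu_1+\tilde O(h),\qquad\Lambda_j=\sigma_jS_j^{-1/2}.$$
The eigenvalues of $\Lambda_j$ are of order $h$. The vector $d$ of Lemma 1 is the average of the independent vectors
$$d_j=A_j\Lambda_j\nu_\perp/(A_j^2+\|\Lambda_j\nu_\perp\|^2).$$

Define $Y^*$ like $Y$, with $(\gamma_j,G_j,\widehat D_j)$ replaced by $(\dot q+\xi_j^*/h,\zeta_j^*,D)$. Lemmas 2 and 3 give $Y=Y^*+\tilde O(h)$. The matrix $D^{-1/2}\Omega D^{-1/2}$ is a projector of rank $H-1$ whose range contains $D^{-1/2}\dot q$. In a suitable orthonormal basis of this range, $Y^*$ is a $p\times(H-1)$ standard Gaussian matrix with $z=z_j$ added to its $(1,1)$ entry, where
$$z_j^2=n_j\sigma_j^2\iota(u_j)=\frac{nZ^3\iota(u_j)}{12c^3}(1+o(1))=O(\log n).$$
Consequently,
$$\exp(-z_j^2/(2\chi))=n^{-\rho_j/6+o(1)},\qquad\rho_j=\rho\,\iota(u_j)/\min_W\iota\ \ge\rho.\tag{7}$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of $Y^*$, with $\lambda_2=0$ if $H=2$. Let $\nu^*$ be its leading left singular vector. All expectations below are restricted to the event that the coupling holds and $\lambda_1^2\le C\log n$, whose complement has probability $O(n^{-A})$. By the Davis–Kahan inequality, for suitable signs and some $\tilde h=\tilde O(h)$,
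$$|A_j-\nu_1^*|+\|\nu_\perp-\nu_\perp^*\|\le CE_j,\qquad E_j=\min\{1,\tilde h/(\lambda_1^2-\lambda_2^2)\}.\tag{8}$$

*Step 2: Probability that a cluster fails.* We claim that, uniformly for $0<\alpha\le1$,
$$P(|A_j|\le\alpha)\le(\alpha+n^{-1/3})\,n^{-\rho/6+C\sqrt\alpha+o(1)},\qquad\mathbb EE_j\le n^{-1/3+o(1)}.\tag{9}$$
Let $P_0$ be the law of $Y^*$ when $z=0$. The likelihood ratio is $\exp(zY_{11}^*-z^2/2)$. Under $P_0$ the two singular frames are Haar distributed, independent of each other and of the singular values. The latter have density proportional to
$$\exp\Big(-\tfrac12\sum_k\lambda_k^2\Big)\prod_k\lambda_k^{|p-H+1|}\prod_{k<l}(\lambda_k^2-\lambda_l^2)\tag{10}$$
(Muirhead, 1982, Chapter 3).

If $H\ge3$, this density is at most $(\log n)^C(\lambda_1^2-\lambda_2^2)\exp(-\lambda_2^2)$ on our event, and $z\lambda_2-\lambda_2^2\le z^2/4$. If $H=2$, then $\lambda_1^2$ is chi-squared with $p\ge2$ degrees of freedom, so $\mathbb E_0E_j=\tilde O(h)$. In both cases (7) gives, for $0\le\alpha\le1$,
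$$\mathbb E_0\big[(\alpha+E_j)\exp(z\lambda_2-z^2/2)\big]\le(\alpha+n^{-1/3})\,n^{-\rho/6+o(1)}.\tag{11}$$

If $|A_j|\le\alpha$, then $|\nu_1^*|\le\alpha+CE_j$. Given the singular values, the latter event has $P_0$-probability $O(\alpha+E_j)$. On it,
$$Y_{11}^{*2}\le\lambda_2^2+\nu_1^{*2}(\lambda_1^2-\lambda_2^2)\le\lambda_2^2+C\alpha\log n+C\tilde h .$$
So the likelihood ratio is at most $n^{C\sqrt\alpha+o(1)}\exp(z\lambda_2-z^2/2)$, and (11) proves the first claim.

For the second claim, $E_j\le\tilde h$ unless $\lambda_1^2-\lambda_2^2<1$. In that case $Y_{11}^*\le\lambda_2+1$, and we apply (11) with $\alpha=0$.

*Step 3: Upper bound and normal limit.* Fix a small $\alpha_0>0$. Put $\phi(x)=x/\max(x^2,\alpha_0^2)$ and $d_j^*=\phi(\nu_1^*)\Lambda_j\nu_\perp^*$.

If $|A_j|\ge\alpha_0$, then (8) gives $d_j-d_j^*=O(hE_j+h^3)$. Otherwise $d_j-d_j^*=O(\min\{1,h/|A_j|\})$. Summing (9) over dyadic levels of $|A_j|$ between $h$ and $\alpha_0$ gives
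$$\mathbb E\|d_j-d_j^*\|\le n^{-1/3-\rho/6+C\sqrt{\alpha_0}+o(1)}+n^{-2/3+o(1)},\tag{12}$$
with $C$ independent of $\alpha_0$. Since $\|\Pi\hat v_j\|=O(\min\{1,h/|A_j|\})$, the same sum shows that $\operatorname{tr}Q=o_p(1)$ in Lemma 1. Hence $\theta(\widehat T(\beta))=d+o_p(\|d\|)$.

The $d_j^*$ are independent and $O(h)$. They are symmetric, since negating the last $p-1$ rows preserves the law of $Y^*$. Their average is therefore $O_p(h/\sqrt c)$, and $h/\sqrt c=n^{-1/2+o(1)}$. As $\alpha_0$ is arbitrary, this proves the upper bound in (ii).

If $\rho>1$, choose $\alpha_0$ so that (12) is $o(n^{-1/2})$. Now $z_j\to\infty$ uniformly. Let $N$ be the noise part of $Y^*$. First order perturbation shows that $z\phi(\nu_1^*)\nu_\perp^*$ converges to the last $p-1$ entries of the first column of $N$. It is bounded by a constant times $\|N\|$, so the convergence holds in $L^4$. By Lyapunov's theorem, $\sqrt n\,c^{-1}\sum_jd_j^*$ is asymptotically normal. By (3), its limiting covariance is
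$$\lim\frac n{c^2}\sum_j\frac{\Lambda_j^2}{z_j^2}=\lim\frac1c\sum_j\frac{n}{cn_j}\frac{S_j^{-1}}{\iota(u_j)}=\Gamma .$$
This proves (i).

*Step 4: Lower bound.* Let $\rho\le1$. Fix a small $\epsilon>0$ and a unit vector $v_0\perp\beta$, and put $\alpha=n^{-1/3+\rho/6+2\epsilon}$. By continuity of $\iota$, a fraction of the clusters bounded away from zero has $\rho_j\le\rho+\epsilon$.

For such a cluster, require $\nu_1^*\in[\alpha,2\alpha]$ and $|v_0'\Lambda_j\nu_\perp^*|\ge h/C$. This has $P_0$-probability at least $\alpha/C$. We add the following requirements.

- If $H=2$, require $\lambda_1\in[1,2]$. This costs a constant factor under $P_0$. The likelihood ratio is then at least $\exp(-z^2/2-2z)$.
- If $H\ge3$, require $\lambda_1-z/2\in[3,4]$, $\lambda_2-z/2\in[1,2]$, and any other singular values to be at most $1/2$. Require also the second left and right singular vectors to be within $1/\log n$ of the first coordinate vectors. By (10) and Haar invariance, this costs a factor at least $n^{-o(1)}\exp(-z^2/4)$ under $P_0$. Now $Y_{11}^*\ge z/2-O(1)$, so the likelihood ratio is at least $n^{-o(1)}$.

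By (7), the resulting event has probability at least $\alpha n^{-\rho_j/6-o(1)}$ in both cases. On it $E_j\le\tilde h=o(\alpha)$, so (8) gives $|v_0'd_j|\ge h/(C\alpha)$. On the other hand, (9) shows that with probability tending to one $|A_j|>\sqrt\alpha$, and then $\|d_j\|=o(h/\alpha)$.

Write $\mathcal Q(X,L)=\sup_xP(|X-x|\le L)$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that, for independent real variables $X_j$,
$$\mathcal Q\Big(\sum_jX_j,L\Big)\le C\Big\{\sum_j\big(1-\mathcal Q(X_j,L)\big)\Big\}^{-1/2}.$$
Take $X_j=v_0'd_j$ and let $L$ be a small multiple of $h/\alpha$. No interval of length $2L$ meets both ranges of values found above. The sum in braces is thus at least $c\,\alpha\,n^{-(\rho+\epsilon)/6-o(1)}\to\infty$. With probability tending to one,
$$\|d\|\ge L/c=n^{-1/3-\rho/6-2\epsilon+o(1)}.$$
As $\epsilon$ is arbitrary, (ii) follows. □

### A.4. Proof of Theorem 4

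Put $\alpha=(n/c^3)^{1/4}$, so that $\alpha\to0$ and $n^{-1/8}=O(\alpha)$. After rounding, $r_1/2\le t\le2r_0$. Now $h=o(\eta)$, so Lemma 2 gives $h\gamma_j=O(\eta)$ and $h\kappa_j=O(\eta)$.

Let $D_j^0$ be the expectation of $\widehat D_j$ given the predictors. Then
$$K_j=(D_j^0)^{-1}G_j^{0\prime}S_jG_j^0+O(\eta).$$
The first term does not depend on the responses, and it equals $\theta(b)'S_j\theta(b)\{D^{-1}\dot q\dot q'+O(t)\}$. For $r_0$ small, it has a spectral gap of order $t^2$ and a unit leading eigenvector $a_j^0=a/\|a\|+O(t)$.

Normalize $\hat a_j$ to unit length. Then $\hat a_j=a_j^0+O(\eta)$, with a constant depending on $r_1$. The coefficient $B_j$ of $b$ in (4) satisfies
$$hB_j=\xi_j'a_j^0+h(\gamma_j^0-G_j^{0\prime}\kappa_j)'a_j^0+O(\eta^2).$$
The middle term is fixed given the predictors. The first is a sum of independent terms of size $O(1/m)$. Its variance is of order $1/m$, because $a'\Omega a=1/\iota$ and $r_0$ is small.

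By the Berry–Esseen theorem, the sum of these two terms lies in $[-\alpha m^{-1/2},\alpha m^{-1/2}]$ with probability $O(\alpha+m^{-1/2})=O(\alpha)$. By Hoeffding's inequality, the fraction of clusters in which this happens is $O(\alpha+\sqrt{\log n/c})=O(\alpha)$, uniformly in $b$.

Since $\eta^2=o(\alpha m^{-1/2})$, every other cluster has $|B_j|\ge\alpha/(2h\sqrt m)=1/(2\alpha)$. As $G_j\hat a_j=O(1)$, its direction is within an angle $O(\alpha)$ of $b$. Lemma 1, applied with $b$ in place of $\beta$, completes the proof. □
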